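# STRONG LOCALITY OF FIRST ORDER SYSTEMS AND THE STRUCTURE OF REGULARIZED SOLUTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine all first order systems $A$ with constant coefficients for which $Au$ vanishes almost everywhere on each level set of $u$, whenever $u$ and $Au$ are locally in $L^q$, $1<q<\infty$. They are characterized by an algebraic condition on the symbol. If it fails, there is a counterexample with $u$ and $Au$ continuous. The same condition decides for which first order regularizing operators the mechanism behind one-dimensional staircasing works for all shifted polyhedral penalties.

**Mathematics Subject Classification.** 26B05, 35E20, 35F35, 39B22, 42B15, 49N45.

## 1. INTRODUCTION

Total variation regularization, introduced by Rudin, Osher and Fatemi [17], tends to produce solutions with flat parts. This staircasing effect was explained by Nikolova [14] in finite dimensions and by Ring [16] for functions of one variable.

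In Ring's argument, the Lagrange multiplier equals $\pm1$ wherever the absolutely continuous part of the derivative of the solution is non-zero. By Stampacchia's lemma (Lem. 7.7 in [11]), the derivative of the multiplier vanishes almost everywhere on that set. For noisy data the optimality system then forces the set to be negligible. To repeat this in the plane, Ring conjectured that Stampacchia's lemma extends to the divergence (Conj. 1 in [16]). For a penalty built on another differential operator, one needs the lemma for the adjoint of that operator.

We therefore consider an arbitrary system

$$Au=\sum_{i=1}^n A_i\,\partial_i u,\qquad A(\xi)=\sum_{i=1}^n\xi_iA_i, \tag{1.1}$$

with constant real matrices $A_i$. We call $A$ *strongly local in $L^q$* if, on every open subset of $\mathbb R^n$,

$$u,\ Au\in L^q_{\rm loc},\quad u\text{ constant on a measurable set }E\quad\Longrightarrow\quad Au=0\text{ a.e. on }E. \tag{1.2}$$

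Elliptic operators have this property. For them, and in particular for the Laplacian, where the question was raised by Brezis, it persists for the absolutely continuous part of measure data. See Alberti, Bianchini and Crippa [2], Ambrosio, Ponce and Rodiac [4], and Raiță [15]. These proofs establish approximate differentiability.

The divergence, in contrast, is not strongly local for $n\ge2$, so Ring's conjecture is false as stated. This is a known consequence of Alberti's Lusin type theorem [1] (see Ex. 1.1 in [4]). Alberti, Massaccesi and Merlo [3] recently found how much fractional regularity of $u$ and $E$ restores locality for this operator. To our knowledge, no characterization of the operators satisfying (1.2) was available.

Two examples from Section 4 show that the answer cannot be read off from the known cases. The first is the system

$$\partial_tu+\begin{pmatrix}0&0\\1&\varepsilon\end{pmatrix}\partial_xu .$$

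It is strongly local for every $\varepsilon\neq0$ and fails to be so for $\varepsilon=0$, although, unlike the divergence, it annihilates no non-zero compactly supported field. The second is a strongly local operator on $\mathbb R^6$ which controls no directional derivative of any component of $u$.

Our main result, Theorem 1, settles the question for all systems (1.1) and all $1<q<\infty$. The operator $A$ is strongly local if and only if the following condition holds.

**(T)** *Whenever vectors $\xi_1,\dots,\xi_d$ and $w_1,\dots,w_d$ satisfy*

$$A(\xi_a)w_b=0\ \text{ for all }a<b\qquad\text{and}\qquad\sum_{a=1}^dA(\xi_a)w_a=0, \tag{1.3}$$

*each term $A(\xi_a)w_a$ is zero.*

Both properties are also equivalent to a splitting property: every field in the domain of $A$ is a finite sum of fields of fixed direction, each of which lies in the domain of $A$. Among the consequences, a symmetric hyperbolic system is strongly local exactly when its matrices commute. We do not treat $q=1$ or measure data.

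The splitting reduces (1.2) to a statement on limits in measure of sums of ridge functions. Quantitative scalar versions of that statement were proved by Christ, Li, Tao and Thiele [10] and by Christ [9], under restrictions on the subspaces involved, such as rational commensurability. We cannot impose restrictions here. We use instead a cohomological argument, modelled on Austin's treatment of partial difference equations on compact groups [5].

Section 2 contains this auxiliary result. In Section 3 we construct a counterexample when (T) fails and the splitting when it holds. Section 4 gives the characterization and evaluates it for several classes of operators. In Section 5 we return to regularization problems.

## 2. THE SPACES $\mathcal L(Z)$ AND $\mathcal P_X$

The letters $T,V,W,Z$ denote finite dimensional Euclidean spaces. For a subspace $X\subset\mathbb R^n$, we write $\pi_X$ for the orthogonal projection onto $X$ and $\mathbb R[X]$ for the polynomials in $\pi_Xy$.

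Let $L^0(Z)$ be the space of real measurable functions on $Z$, with local convergence in measure. It is a complete separable metric vector space. We set

$$\mathcal L(Z)=\{\text{sequences in }L^0(Z)\}\,/\,\{\text{sequences converging to }0\}.$$

Functions are identified with constant sequences. We use three elementary facts.

**(L1)** Composition with a surjective affine map and multiplication by a polynomial are continuous on $L^0$. Hence they act on $\mathcal L$.

**(L2)** If Borel functions $F_\nu$ tend to $0$ in $L^0(Z\times\mathbb R)$, there are $\sigma_\nu\in[0,1]$ with $F_\nu(\cdot,\sigma_\nu)\to0$ in $L^0(Z)$. This follows from Fubini's theorem.

**(L3)** Let $p_1,\dots,p_k$ be linearly independent polynomials on $Z'$ and let $f_\alpha\in\mathcal L(Z)$. If $\sum_\alpha p_\alpha(z')f_\alpha(z)=0$ in $\mathcal L(Z\times Z')$, then all $f_\alpha$ vanish. To see this, write the identity in $k$ independent variables $z'_1,\dots,z'_k$ and apply Cramer's rule. The polynomial $\det(p_\alpha(z'_\beta))$ is non-zero almost everywhere.

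Let $\mathcal P_X(T)\subset\mathcal L(\mathbb R^n\times T)$ consist of the finite sums

$$\sum_\alpha p_\alpha(y)\,f_\alpha(\pi_Xy,\tau),\qquad p_\alpha\text{ a polynomial},\quad f_\alpha\in\mathcal L(X\times T). \tag{2.1}$$

This space is invariant under translations in $y$ and under multiplication by polynomials, and it increases with $X$. By (L3) it equals $\mathbb R[X^\perp]\otimes\mathcal L(X\times T)$. For a family $\mathcal Y=(Y_1,\dots,Y_k)$ of subspaces we put

$$\mathcal P_{\mathcal Y}(T)=\sum_i\mathcal P_{Y_i}(T),\qquad X\cap\mathcal Y=(X\cap Y_1,\dots,X\cap Y_k).$$

We omit $T$ if it is trivial.

Fix a unit vector $e\in\mathbb R^n$. For a function $c$ of $y$, $\tau$ and $m\ge0$ further real variables, we define, suppressing $\tau$,

$$\begin{aligned}\delta c(y;t_0,\dots,t_m)={}&c(y+t_0e;t_1,\dots,t_m)+\sum_{i=1}^m(-1)^ic(y;t_0,\dots,t_{i-1}+t_i,\dots,t_m)\\&+(-1)^{m+1}c(y;t_0,\dots,t_{m-1}).\end{aligned} \tag{2.2}$$

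This is the coboundary operator of group cohomology, so $\delta\delta=0$. By (L1) it maps $\mathcal P_X(T\times\mathbb R^m)$ into $\mathcal P_X(T\times\mathbb R^{m+1})$.

We begin with the case $n=1$, $e=1$. Let $\Pi_D$ be the polynomials in one variable of degree at most $D$, and let $C^m_D=L^0(Z\times\mathbb R^m;\Pi_D)$.

**Lemma 1.** *Let $m\ge1$, $c_\nu\in C_D^m$ and $\delta c_\nu\to0$. Then there are $b_\nu\in C^{m-1}_{D+1}$ with $c_\nu-\delta b_\nu\to0$.*

*Proof.* We use two published results.

- For a second countable locally compact group acting on a separable Fréchet space, measurable cochains (modulo null sets) and continuous cochains give the same cohomology (Th. A in [6]).
- By van Est's theorem (Ch. IX in [7]), the continuous cohomology of $\mathbb R$ acting on $\Pi_D$ by translation is naturally that of the complex $0\to\Pi_D\to\Pi_D\to0$, whose middle arrow is differentiation.

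Thus the measurable cohomology vanishes in degrees $m\geq2$, and every class of degree one becomes trivial in $\Pi_{D+1}$. For $Z=\{0\}$ this means

$$C^m_D\cap\ker\delta=\delta C_D^{m-1}\quad(m\ge2),\qquad C^1_D\cap\ker\delta=\delta C^0_{D+1}. \tag{2.3}$$

A continuous surjective homomorphism of Polish groups has a Borel right inverse (see Th. 12.17 in [12]). Moreover, $L^0(Z\times\mathbb R^m)=L^0(Z;L^0(\mathbb R^m))$ (Th. 1 in [13]). Composing with the right inverse gives (2.3) for every $Z$.

In particular, $\delta$ maps $C^m_D$ onto the closed subspace $C^{m+1}_D\cap\ker\delta$. By the open mapping theorem there are $c'_\nu\to0$ in $C_D^m$ with $\delta c'_\nu=\delta c_\nu$. Now apply (2.3) to $c_\nu-c_\nu'$. $\square$

**Lemma 2.** *For every finite family $\mathcal Y$, every $e$ and every $T$ the following statements hold.*

1. *If $m\ge1$, $c\in\mathcal P_{\mathcal Y}(T\times\mathbb R^m)$ and $\delta c=0$, then $c=\delta b$ with $b\in\mathcal P_{\mathcal Y}(T\times\mathbb R^{m-1})$.*
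2. *If $c\in\mathcal P_{\mathcal Y}(T)$ and $\delta c=0$, then $c\in\mathcal P_{e^\perp\cap\mathcal Y}(T)$.*
3. *$\mathcal P_X(T)\cap\mathcal P_{\mathcal Y}(T)=\mathcal P_{X\cap\mathcal Y}(T)$ for every subspace $X$.*

*Proof.* We use induction on the number $k$ of members of $\mathcal Y$.

*Step 1: statement 2 for all families of $k$ members implies statement 3 for these families.* The inclusion "$\supset$" is clear. Every proper subspace is an intersection of hyperplanes, so it suffices to prove "$\subset$" for $X=e^\perp$. An element of the left hand side has the form

$$g=\sum_{l=0}^D(y\cdot e)^lg_l,\qquad g_l\in\mathcal L(e^\perp\times T).$$

Its $D$-th difference with step $e$ is $D!\,g_D$, so $g_D\in\mathcal P_{\mathcal Y}(T)$. Since $\delta g_D=0$, statement 2 shows that $(y\cdot e)^Dg_D\in\mathcal P_{e^\perp\cap\mathcal Y}(T)$. We subtract this term and repeat the argument.

*Step 2: statements 1 and 2 for a single subspace $Y$.* Suppose first that $\pi_Ye=0$. Then statement 2 is trivial. For statement 1, expand $c$ in monomials of the coordinates on $(Y+\mathbb Re)^\perp$. The coefficients are polynomials of bounded degree in $y\cdot e$. By (L3), each of them satisfies the hypothesis of Lemma 1 with $Z=Y\times T$, and the claim follows.

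Suppose now that $\pi_Ye\ne0$. For $\sigma\in\mathbb R$ put

$$t_0=\frac{y\cdot\pi_Ye}{|\pi_Ye|^2}-\sigma,\qquad y'=y-t_0e,\qquad S_\sigma c(y;t_1,\dots,t_{m-1})=c(y';t_0,t_1,\dots,t_{m-1}).$$

Replacing $y$ by $y+te$ leaves $y'$ fixed and adds $t$ to $t_0$. Hence (2.2) gives the pointwise identities

$$S_\sigma\delta c=c-\delta S_\sigma c\quad(m\ge1),\qquad S_\sigma\delta c(y)=c(y)-c(y')\quad(m=0).$$

Represent $c$ by a sequence $c_\nu$ of the form (2.1) with Borel functions $f_{\alpha,\nu}$. The map $(y,\sigma)\mapsto(y',t_0)$ is a linear bijection. By (L1) and (L2) there are therefore $\sigma_\nu$ with $S_{\sigma_\nu}\delta c_\nu\to0$.

For fixed $\sigma$, the number $t_0$ depends only on $\pi_Yy$, and

$$\pi_Yy'=\pi_{Y\cap e^\perp}\,y+\sigma\,\pi_Ye.$$

So for $m\ge1$ the sequence $S_{\sigma_\nu}c_\nu$ defines the required $b\in\mathcal P_Y(T\times\mathbb R^{m-1})$. For $m=0$ the sequence $c_\nu(y')$ represents $c$ and belongs to $\mathcal P_{Y\cap e^\perp}(T)$.

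*Step 3: the induction.* Let $\mathcal Y=(Y,\mathcal Y')$, and assume the lemma for families with fewer members. Let $m\ge0$, $\delta c=0$ and $c=c'+c''$, where $c'\in\mathcal P_Y(T\times\mathbb R^m)$ and $c''\in\mathcal P_{\mathcal Y'}(T\times\mathbb R^m)$. Statement 3 for $\mathcal Y'$ gives

$$\delta c'=-\delta c''\in\mathcal P_{Y\cap\mathcal Y'}(T\times\mathbb R^{m+1}).$$

By statement 1 for $Y\cap\mathcal Y'$, this element equals $\delta h$ with $h\in\mathcal P_{Y\cap\mathcal Y'}(T\times\mathbb R^m)$. In the decomposition $c=(c'-h)+(c''+h)$, both summands are annihilated by $\delta$, and they belong to the spaces of $Y$ and $\mathcal Y'$ respectively. Statements 1 and 2 for $\mathcal Y$ follow, and Step 1 gives statement 3. $\square$

**Proposition 1.** *Let $X_1,\dots,X_N$ be subspaces of $\mathbb R^n$, let $v_1,\dots,v_N\in V$, and let $g_{j,\nu}:X_j\to\mathbb R$ be measurable. Suppose that $\sum_jg_{j,\nu}(\pi_{X_j}y)\,v_j$ converges locally in measure to a $V$-valued polynomial $P$. Then $P=\sum_jp_jv_j$ with $p_j\in\mathbb R[X_j]$.*

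*Proof.* For $Y\subset X$ put

$$\mathcal P^X_Y=\mathbb R[X]\cdot\mathcal L(Y)=\mathbb R[X\cap Y^\perp]\otimes\mathcal L(Y).$$

Let $\mathcal Y$ be a finite set of subspaces which contains $\{0\}$ and is closed under intersection. We call $\mathcal Y$ *sufficient* if

$$P=\sum_jg_jv_j\qquad\text{for some}\qquad g_j\in\sum_{Y\in\mathcal Y,\ Y\subset X_j}\mathcal P_Y^{X_j}. \tag{2.4}$$

By hypothesis, the set generated by the $X_j$ is sufficient. Let $\mathcal Y$ be sufficient and let $Y\ne\{0\}$ be a maximal member. Then $\mathcal Y'=\mathcal Y\setminus\{Y\}$ is closed under intersection, and we claim that it is sufficient.

Consider the linear map

$$\Sigma:\ \mathcal E=\bigoplus_{j:\,X_j\supset Y}\mathbb R[X_j\cap Y^\perp]\to\mathbb R[Y^\perp]\otimes V,\qquad\Sigma\big((p_j)_j\big)=\sum_jp_jv_j.$$

The terms of the $g_j$ belonging to $Y$ form an element of $\mathcal E\otimes\mathcal L(Y)$. Split $\mathcal E$ into $\ker\Sigma$ and a complement. The part in $\ker\Sigma\otimes\mathcal L(Y)$ contributes nothing to (2.4), and we discard it. What remains is a finite sum $\sum_\alpha p^\alpha f_\alpha$ with $p^\alpha\in\mathcal E$, $f_\alpha\in\mathcal L(Y)$, and linearly independent $\Sigma p^\alpha$.

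The components of $P$ lie in $\mathcal P_{\{0\}}$. Hence, by (2.4), every component of $\sum_\alpha(\Sigma p^\alpha)f_\alpha$ lies in $\mathcal P_Y\cap\mathcal P_{\mathcal Y'}$. By Lemma 2 and the maximality of $Y$,

$$\mathcal P_Y\cap\mathcal P_{\mathcal Y'}=\mathbb R[Y^\perp]\otimes\mathcal F,\qquad\mathcal F=\sum_{Z\in\mathcal Y',\ Z\subset Y}\mathcal P^Y_Z\subset\mathcal L(Y).$$

Comparing coefficients by (L3), we find $f_\alpha\in\mathcal F$ for every $\alpha$. Thus $p_j^\alpha f_\alpha$ is a sum of elements of spaces $\mathcal P_Z^{X_j}$ with $Z\in\mathcal Y'$. This proves the claim.

After finitely many steps we reach $\mathcal Y=\{\{0\}\}$. Then (2.4) and (L3) show that $P$ is a coefficientwise limit of polynomials $\sum_jp_{j,\nu}v_j$, with $p_{j,\nu}\in\mathbb R[X_j]$ of bounded degree. These polynomials form a finite dimensional space, which is closed. $\square$

## 3. TRIANGULAR RELATIONS, COUNTEREXAMPLES AND SPLITTING

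Let $A$ be given by (1.1) with linear maps $A_i:V\to W$. We call (1.3) a *triangular relation*.

Deleting a pair $(\xi_a,w_a)$ with $A(\xi_a)w_a=0$ leaves a triangular relation. So if (T) fails, there is a relation with $d\ge2$ in which all terms $A(\xi_a)w_a$ are non-zero. We call it *reduced*. In a reduced relation the $\xi_a$ are linearly independent, because $\xi_b\in\operatorname{span}\{\xi_a:a<b\}$ would give $A(\xi_b)w_b=0$. Similarly, the $w_a$ are linearly independent.

The following construction is an anisotropic version of the iteration in [1]. The boxes become so elongated that the terms about which (1.3) says nothing are summable.

**Proposition 2.** *Suppose that* (T) *fails. Then there is $f\in W\setminus\{0\}$ with the following property. For every $\varepsilon>0$ there exists a continuous $u:\mathbb R^n\to V$ which vanishes on a set of positive measure, such that $Au$ is continuous and $|Au-f|<\varepsilon$ on $\mathbb R^n$.*

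*Proof.* Take a reduced relation. Put $f=A(\xi_1)w_1$ and $y_a=\xi_a\cdot x$. The map $x\mapsto y\in\mathbb R^d$ is surjective. To $U:\mathbb R^d\to\mathbb R^d$ we associate $u(x)=\sum_bU_b(y)w_b$. For smooth $U$,

$$Au=\sum_{a,b}\partial_aU_b\;A(\xi_a)w_b. \tag{3.1}$$

For $k\ge3$, partition $\mathbb R^d$ by the grid through the origin with side lengths

$$r_{k,a}=2^{-(d+1-a)k},\qquad a=1,\dots,d.$$

These grids are nested. Let $y^Q$ be the lower corner of a box $Q$. If $Q$ has generation $k\geq4$ and parent $Q'$, put $c_Q=y^Q_1-y_1^{Q'}$. Then $0\le c_Q<2^dr_{k,1}$.

Choose $\chi_k\in C_c^\infty(0,1)$ equal to $1$ on $[k^{-2},1-k^{-2}]$, with $|\chi_k^{(l)}|\le Ck^{2l}$ for $l\le d$. On each box $Q$ of generation $k$ define

$$\Phi_k(y)=c_Q\prod_{a=2}^d(y_a-y_a^Q)\prod_{a=1}^d\chi_k\Big(\frac{y_a-y_a^Q}{r_{k,a}}\Big),\qquad U^k_b=\Big(\prod_{a\ne b}\partial_a\Big)\Phi_k.$$

These functions are smooth on $\mathbb R^d$, and $|\partial^\beta\Phi_k|\le Ck^{2d}\prod_ar_{k,a}^{1-\beta_a}$ for $|\beta|\le d$. Consequently

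$$|U_b^k|\le Ck^{2d}2^{-k},\qquad|\partial_aU_b^k|\le Ck^{2d}\,\frac{r_{k,b}}{r_{k,a}}\le Ck^{2d}2^{-k}\quad\text{for }a>b. \tag{3.2}$$

Insert $U^k$ into (3.1). The terms with $a<b$ vanish by (1.3). The terms with $a=b$ cancel by (1.3), since $\partial_aU^k_a=\partial_1\cdots\partial_d\Phi_k$ does not depend on $a$. Only the terms with $a>b$ remain. Now let

$$U=y_1e_1-\sum_{k>k_0}U^k.$$

By (3.2), the associated field $u$ and the distribution $Au$ are continuous, and

$$|Au-f|\le C\sum_{k>k_0}k^{2d}2^{-k}.$$

This is less than $\varepsilon$ for large $k_0$.

Call *core* of $Q$ the set where all arguments of $\chi_k$ lie in $(k^{-2},1-k^{-2})$. On the core, $U^k=c_Qe_1$. Let $Q_0$ be the box of generation $k_0$ with lower corner $0$. If $y\in Q_0$ lies in a core for every $k>k_0$, the sum of the corresponding $c_Q$ telescopes to $y_1$, so $U(y)=0$. The proportion of such points in $Q_0$ is at least

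$$1-\sum_{k>k_0}\frac{2d}{k^2}\ge1-\frac{2d}{k_0},$$

which is positive for large $k_0$. $\square$

We turn to the case where (T) holds. For $v\in V$ put

$$X(v)=\{\xi:A(\xi)v=0\},\qquad\theta_v(\xi)=\frac{A(\xi)v}{|A(\xi)v|}\quad\text{for }\xi\notin X(v).$$

Let $V_0=\{v:X(v)=\mathbb R^n\}$, and suppose for the moment that $V_0=\{0\}$. For a basis $B$ of $V$, let $\Theta_B(\xi)$ be the matrix with columns $\theta_v(\xi)$, $v\in B$, and let $G_B=\det(\Theta_B^T\Theta_B)$. Both are defined almost everywhere.

**Lemma 3.** *Suppose that* (T) *holds and $V_0=\{0\}$. Then there are a finite set $\mathcal B$ of bases of $V$ and $c>0$ such that $\sum_{B\in\mathcal B}G_B\ge c$ almost everywhere.*

*Proof.* Otherwise all finite intersections of the sets $\{G_B<\varepsilon\}$, with $B$ a basis and $\varepsilon>0$, have positive measure. Hence some ultrafilter $\mathcal U$ on $\mathbb R^n$ contains all these sets and all sets of full measure. In particular, $\lim_{\mathcal U}G_B=0$ for every basis $B$.

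Define an orthonormal basis $\xi_1,\dots,\xi_n$ recursively by

$$\xi_a=\lim_{\mathcal U}\frac{\pi_a\xi}{|\pi_a\xi|},$$

where $\pi_a$ is the projection onto $\{\xi_1,\dots,\xi_{a-1}\}^\perp$. The limits exist because spheres are compact and $\pi_a\xi\ne0$ almost everywhere. The spaces $V_a=\{v:A(\xi_b)v=0\text{ for all }b<a\}$ satisfy

$$V=V_1\supset\dots\supset V_{n+1}=\{0\}.$$

Choose a basis $B=B_1\cup\dots\cup B_n$ of $V$ such that $B_a$ is a basis of a complement of $V_{a+1}$ in $V_a$. For $v\in B_a$ we have $A(\xi)v=A(\pi_a\xi)v$ and $A(\xi_a)v\ne0$. Therefore

$$\lim_{\mathcal U}\theta_v=\frac{A(\xi_a)v}{|A(\xi_a)v|}.$$

Since $\lim_{\mathcal U}G_B=0$, these limits are linearly dependent. Thus $\sum_aA(\xi_a)w_a=0$ for some $w_a\in\operatorname{span}B_a$, not all zero. As $w_b\in V_b$, this is a triangular relation. By (T), every $w_a$ lies in $V_{a+1}$ and is therefore zero, a contradiction. $\square$

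**Proposition 3.** *Suppose that* (T) *holds. Then there are $v_1,\dots,v_N\in V$ such that, for $1<q<\infty$, every $u\in L^q(\mathbb R^n;V)$ with $Au\in L^q$ can be written as*

$$u=\sum_{j=1}^Nh_jv_j,\qquad h_j\in L^q(\mathbb R^n),\quad A(h_jv_j)\in L^q(\mathbb R^n;W). \tag{3.3}$$

*Proof.* The component of $u$ in $V_0$ splits along any basis of $V_0$, and the restriction of $A$ to $V_0^\perp$ satisfies (T). So we may assume $V_0=\{0\}$.

Take $\mathcal B$ from Lemma 3 and put $G=\sum_{B\in\mathcal B}G_B$. Let $\theta(\xi)$ be the tuple of all $\theta_v(\xi)$ with $v\in B\in\mathcal B$.

We first show that $\Psi(\theta(\xi))$ is an $L^q$ Fourier multiplier for every $\Psi\in C_c^\infty$. For $t\in W$, the function $e^{it\cdot\theta_v(\xi)}$ depends only on the component of $\xi$ in $X(v)^\perp$. It is smooth and homogeneous of degree zero on $X(v)^\perp\setminus\{0\}$. By Mikhlin's theorem on that subspace and Fubini's theorem, its multiplier norm is at most $C(1+|t|)^n$. Fourier inversion writes $\Psi(\theta)$ as an integral of products of such functions against a rapidly decreasing weight, which proves the assertion. Since $G\ge c$, it follows that $p(\theta)/G$ is an $L^q$ multiplier for every polynomial $p$.

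Let $\ell_{B,v}$, $v\in B$, be the coordinate functionals of $B$. Let $h_{B,v}\in L^q$ be the result of applying the real and even multiplier $G_B/G$ to $\ell_{B,v}(u)$. Then

$$u=\sum_{B\in\mathcal B}\sum_{v\in B}h_{B,v}\,v.$$

For $w\in V$ we have $A(\xi)w=\sum_{v\in B}|A(\xi)v|\,\ell_{B,v}(w)\,\theta_v(\xi)$. Cramer's rule gives

$$G_B\,|A(\xi)v|\,\ell_{B,v}(w)=\big(\operatorname{adj}(\Theta_B^T\Theta_B)\,\Theta_B^T\,A(\xi)w\big)_v.$$

Multiplying by $\theta_v/G$, we obtain

$$\frac{G_B}{G}\,\ell_{B,v}(w)\,A(\xi)v=M_{B,v}(\xi)\,A(\xi)w,$$

where the entries of the matrix $M_{B,v}$ have the form $p(\theta)/G$. Hence

$$\|A(h_{B,v}v)\|_q\le C\|Au\|_q\qquad\text{for }u\in C_c^\infty.$$

By cutting off and mollifying, such fields are dense for the norm $\|u\|_q+\|Au\|_q$. This gives (3.3). $\square$

## 4. THE STRONGLY LOCAL OPERATORS

**Theorem 1.** *Let $A$ be a system* (1.1) *with constant real coefficients, and let $1<q<\infty$. The following statements are equivalent.*

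1. *$A$ is strongly local in $L^q$.*
2. *If $u$ and $Au$ are continuous on $\mathbb R^n$, then $Au=0$ almost everywhere on $\{u=0\}$.*
3. *$A$ satisfies* (T).
4. *There are $v_1,\dots,v_N\in V$ such that every $u\in L^q(\mathbb R^n;V)$ with $Au\in L^q$ has a splitting* (3.3).

*Proof.* The implication 1 ⇒ 2 is trivial, 2 ⇒ 3 follows from Proposition 2, and 3 ⇒ 4 is Proposition 3. We prove 4 ⇒ 1.

Let $u$ and $E$ be as in (1.2). Subtracting a constant, we may assume $u=0$ on $E$. Since $A(\psi u)=\psi Au+A(\nabla\psi)u$ for a cutoff function $\psi$, we may also assume $u,Au\in L^q(\mathbb R^n)$. Take the splitting (3.3), with Borel functions $h_j$, and put $X_j=X(v_j)$.

We have $A(h_jv_j)=A(\nabla h_j)v_j$, and the map $\xi\mapsto A(\xi)v_j$ has kernel $X_j$. Therefore the distribution $\gamma_j=\pi_{X_j^\perp}\nabla h_j$ belongs to $L^q$, and

$$Au(x)=\sum_jA(\gamma_j(x))v_j\quad\text{for almost every }x. \tag{4.1}$$

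Put

$$R_{j,r}(x,y)=\frac{h_j(x+ry)-h_j(x+r\pi_{X_j}y)}{r}-\gamma_j(x)\cdot y.$$

The two arguments of $h_j$ differ by a vector in $X_j^\perp$. Integrating along the segment between them gives

$$\|R_{j,r}(\cdot,y)\|_q\le|y|\sup_{|\eta|\le r|y|}\|\gamma_j(\cdot+\eta)-\gamma_j\|_q.$$

By Fubini's theorem and a diagonal argument, there is a sequence $r_\nu\to0$ such that $R_{j,r_\nu}(x,\cdot)\to0$ in $L^q_{\rm loc}$ for all $j$ and almost every $x$.

Fix such an $x$ which is a density point of $E$ and satisfies (4.1). The functions $y\mapsto r_\nu^{-1}u(x+r_\nu y)$ vanish outside sets whose measure tends to zero in every ball. So they tend to zero locally in measure, and hence

$$\sum_j-r_\nu^{-1}h_j(x+r_\nu\pi_{X_j}y)\,v_j\ \longrightarrow\ P(y)=\sum_j(\gamma_j(x)\cdot y)\,v_j$$

locally in measure. By Proposition 1, $P=\sum_jp_jv_j$ with $p_j\in\mathbb R[X_j]$. Since $\nabla p_j$ takes values in $X_j$, we get $AP=0$. On the other hand, $AP$ is the constant $\sum_jA(\gamma_j(x))v_j=Au(x)$. Thus $Au=0$ almost everywhere on $E$. $\square$

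**Remark 1.** Strong locality therefore does not depend on $q\in(1,\infty)$. By statement 2, nothing changes if $u$ is also required to be locally bounded, as it is in Ring's conjecture.

We now evaluate (T) for some classical types of systems. Suppose that $A(\xi(s))v(s)=0$ along a differentiable curve. Differentiation shows that the pairs $(\xi,v')$ and $(\xi',v)$ form a triangular relation. Hence (T) implies

$$A(\xi'(s))\,v(s)=0. \tag{4.2}$$

**Proposition 4** (Constant rank). *Suppose that $A(\xi)$ has the same rank for all $\xi\ne0$. Then $A$ is strongly local if and only if $\ker A(\xi)=V_0$ for all $\xi\neq0$, that is, if and only if $A$ is elliptic on $V_0^\perp$.*

*Proof.* Assume (T), and let $\xi\ne0$, $v\in\ker A(\xi)$ and $\eta\in\mathbb R^n$. By constant rank there is a smooth curve $v(s)\in\ker A(\xi+s\eta)$ with $v(0)=v$. Then (4.2) gives $A(\eta)v=0$, so $v\in V_0$.

Conversely, a reduced relation has $\xi_1\ne0$ and $w_2\in\ker A(\xi_1)\setminus V_0$. $\square$

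**Proposition 5** (Evolution systems).

1. *For a real square matrix $B$, the operator $\partial_t+B\partial_x$ is strongly local if and only if all real eigenvalues of $B$ are semisimple.*
2. *For real symmetric matrices $B_i$, the operator $\partial_t+\sum_iB_i\partial_i$ is strongly local if and only if the $B_i$ commute.*

*Proof.* 1. In two variables a reduced relation has $d=2$, and $A(\xi_1)$ is singular. After scaling, $A(\xi_1)=B-\mu$ with $\mu$ real. Since $\xi_1$ and $\xi_2$ are independent, $A(\xi_2)w_2=\kappa w_2$ with $\kappa\ne0$. The relation becomes

$$(B-\mu)w_2=0,\qquad(B-\mu)w_1=-\kappa w_2\ne0,$$

which is a Jordan chain. Conversely, every real Jordan chain of length two gives such a relation.

2. Commuting symmetric matrices have a common eigenbasis, which provides the splitting (3.3).

Conversely, assume (T). Choose $\zeta$ at which $B(\zeta)=\sum\zeta_iB_i$ has the largest number of distinct eigenvalues. Near $\zeta$, the eigenvalues and eigenprojections are smooth. Let $v$ be an eigenvector of $B(\zeta)$, and continue it to an eigenvector $v(s)$ of $B(\zeta+se_i)$ with eigenvalue $\mu(s)$. Applying (4.2) to $\xi(s)=(-\mu(s),\zeta+se_i)$ gives $B_iv=\mu'(0)v$. So an eigenbasis of $B(\zeta)$ diagonalizes every $B_i$. $\square$

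**Remark 2.** The acoustic system is thus strongly local in one space dimension only, and Maxwell's evolution system is not strongly local. By a theorem of Brenner [8], commutativity also characterizes the symmetric systems whose Cauchy problem is well posed in $L^q$ for $q\neq2$.

**Remark 3.** We now give the second example from the introduction. Choose $v_1,\dots,v_{11}\in\mathbb R^6$, any six of them independent. For $\zeta_1,\dots,\zeta_{11}\in\mathbb R^6$, let $\mathcal N$ be the span of the matrices $v_j\otimes\zeta_j$. Let $Au$ be the projection of $\nabla u$ onto $\mathcal N^\perp$.

If at least six numbers $c_j$ are non-zero, the equation $\sum c_jv_j\otimes\zeta_j=M$ imposes $36$ independent linear conditions on $(\zeta_j)$. The pairs $(c,M)$ with $\operatorname{rank}M\le2$ form an algebraic set of dimension $11+20<36$. So we can choose the $\zeta_j$, any six of them independent, such that no equation of this kind holds. A combination of $k\le6$ generators with non-zero coefficients has rank $k$. Hence every matrix of rank $k\le2$ in $\mathcal N$ is a combination of exactly $k$ generators.

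Suppose there is a reduced relation. If $d\ge3$, then $w_3\otimes\xi_1$ and $w_3\otimes\xi_2$ are both multiples of generators, which is impossible. If $d=2$, then $w_2\otimes\xi_1$ is a multiple of some $v_j\otimes\zeta_j$, and

$$M=w_1\otimes\xi_1+w_2\otimes\xi_2\in\mathcal N$$

has rank two. Its range contains $v_j$, so $M=c\,v_j\otimes\zeta_j+c'v_l\otimes\zeta_l$ with $l\ne j$ and $c'\ne0$. The first expression for $M$ maps $\zeta_j^\perp$ into $\mathbb Rv_j$, and the second maps it onto $\mathbb Rv_l$. This contradiction proves (T), so $A$ is strongly local.

However, for any non-zero $\ell,e\in\mathbb R^6$ there is $j$ with $(\ell\cdot v_j)(e\cdot\zeta_j)\ne0$. If $g$ is continuous and nowhere differentiable, then $u=g(\zeta_j\cdot x)v_j$ solves $Au=0$, while $\partial_e(\ell\cdot u)$ is not even a measure.

## 5. THE REGULARIZATION PROBLEM

Let $\Omega\subset\mathbb R^n$ be non-empty, bounded and open. Let $L=\sum_iL_i\partial_i$ with constant $L_i:W\to\mathbb R^k$, and let $L^*=-\sum_iL_i^T\partial_i$. We denote by $BV_L$ the Banach space of all $u\in L^2(\Omega;W)$ for which $Lu$ belongs to the space $\mathcal M$ of finite $\mathbb R^k$-valued measures on $\Omega$.

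A function $\varphi:\mathbb R^k\to[0,\infty)$ is *polyhedral* if it is the maximum of finitely many affine functions. Let $\varphi^\infty(p)=\lim_{t\to\infty}\varphi(tp)/t$. For a shift $g\in L^1(\Omega;\mathbb R^k)$ and a measure with Lebesgue decomposition $\mu=\mu_a+\mu_s$, put

$$\Phi(\mu)=\int_\Omega\varphi(\mu_a-g)\,dx+\int_\Omega\varphi^\infty\Big(\frac{d\mu_s}{d|\mu_s|}\Big)\,d|\mu_s|.$$

Given a bounded operator $K$ from $L^2(\Omega;W)$ to a Hilbert space $H$, data $z\in H$ and $\alpha>0$, we study

$$\text{minimize }\ \tfrac12\|Ku-z\|^2+\alpha\,\Phi(Lu)\ \text{ over }u\in BV_L. \tag{P}$$

The penalty of [16] corresponds to $L=\nabla$, $\varphi=|\cdot|_1$ and $g=0$.

**Theorem 2.** *The operator $L^*$ satisfies* (T) *if and only if the following holds for all $K$, $z$, $\alpha$, $g$ and all polyhedral $\varphi$. Every solution $\bar u$ of* (P) *satisfies*

$$K^*(K\bar u-z)=0\quad\text{a.e. on }\{x:\varphi\text{ is differentiable at }(L\bar u)_a(x)-g(x)\}. \tag{5.1}$$

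*Proof.* Assume (T). We derive the optimality system as in Proposition 3 of [16]. The functional $\Phi$ is convex and Lipschitz on $\mathcal M$. By the sum and chain rules for subdifferentials there is $\bar\lambda\in\partial\Phi(L\bar u)\subset\mathcal M^*$ with

$$\langle K^*(K\bar u-z),w\rangle+\alpha\langle\bar\lambda,Lw\rangle=0\quad\text{for all }w\in BV_L.$$

Let $\lambda\in L^\infty$ be the restriction of $\bar\lambda$ to $L^1$. Take $w\in C_c^\infty$ in this equation, and absolutely continuous variations in the subgradient inequality. This gives

$$\alpha L^*\lambda=-K^*(K\bar u-z)\in L^2,\qquad\lambda\in\partial\varphi\big((L\bar u)_a-g\big)\ \text{ a.e.}$$

On the set in (5.1), $\lambda$ takes its values among the finitely many slopes of $\varphi$. By Theorem 1, $L^*\lambda=0$ almost everywhere there.

Now suppose that (T) fails. We translate the field of Proposition 2, cut it off and multiply it by a small constant. This gives $\lambda\in C_c(\Omega;\mathbb R^k)$ with $|\lambda_i|\le1$ and $L^*\lambda$ continuous, such that $\lambda=0$ and $L^*\lambda\ne0$ on a set $E$ of positive measure. With $\operatorname{sgn}0=0$, choose

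$$K=\mathrm{id},\qquad z=\alpha L^*\lambda,\qquad\varphi(p)=\sum_i(|p_i|-1)_+,\qquad g_i=-\operatorname{sgn}\lambda_i.$$

Then $\lambda\in\partial\varphi(-g)$ everywhere, and $\lambda\cdot p\le\varphi^\infty(p)$ for all $p$. Hence, for $u\in BV_L$,

$$\alpha\Phi(Lu)-\alpha\Phi(0)\ge\alpha\int_\Omega\lambda\cdot dLu=\langle z,u\rangle,$$

where the equality follows by mollifying $\lambda$. So $\bar u=0$ solves (P). On $E$ we have $g=0$, and $\varphi$ is differentiable at $0$. But $\bar u-z\ne0$ on $E$, so (5.1) fails. $\square$

For $\varphi=|\cdot|_1$ and $g=0$ we obtain the structure predicted in Remark 7 of [16], with $\nabla$ replaced by any $L$ whose adjoint satisfies (T).

**Proposition 6** (Denoising and deblurring). *Suppose that $L^*$ satisfies* (T), *$\varphi=|\cdot|_1$, $g=0$ and $H=L^2(\Omega;W)$. Let $\bar u$ solve* (P).

1. *If $K=\mathrm{id}$, then at almost every point with $\bar u\ne z$ some component of $(L\bar u)_a$ vanishes.*
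2. *Let $\Omega$ be connected and let $Ku=\int_\Omega\kappa(\cdot-x)u(x)\,dx$, with $\kappa$ even and real analytic on $\mathbb R^n$. If $K$ is injective and $z\notin K(BV_L)$, then at almost every point of $\Omega$ some component of $(L\bar u)_a$ vanishes.*

*Proof.* The norm $|\cdot|_1$ is differentiable at every vector without zero components, so the first claim follows from (5.1). In the second case $K^*=K$, and $K(K\bar u-z)$ is analytic and not identically zero. Its zero set is negligible, and (5.1) applies again. $\square$

**Remark 4.** For $L=\nabla$ we have $L^*=-\operatorname{div}$, which satisfies (T) only if $n=1$. For $n\ge2$, the conclusion (5.1) therefore fails for some shifted polyhedral penalty of the gradient. Theorem 2 makes no assertion about the particular choice $L=\nabla$, $\varphi=|\cdot|_1$, $g=0$ in these dimensions.

## REFERENCES

[1] G. Alberti, A Lusin type theorem for gradients. *J. Funct. Anal.* **100** (1991) 110–118.

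[2] G. Alberti, S. Bianchini and G. Crippa, On the $L^p$-differentiability of certain classes of functions. *Rev. Mat. Iberoam.* **30** (2014) 349–367.

[3] G. Alberti, A. Massaccesi and A. Merlo, Frobenius theorem and fine structure of tangency sets to non-involutive distributions. arXiv:2506.03715.

[4] L. Ambrosio, A.C. Ponce and R. Rodiac, Critical weak-$L^p$ differentiability of singular integrals. *Rev. Mat. Iberoam.* **36** (2020) 2033–2072.

[5] T. Austin, Partial difference equations over compact Abelian groups, I: modules of solutions. arXiv:1305.7269.

[6] T. Austin and C.C. Moore, Continuity properties of measurable group cohomology. *Math. Ann.* **356** (2013) 885–937.

[7] A. Borel and N. Wallach, *Continuous Cohomology, Discrete Subgroups, and Representations of Reductive Groups*, 2nd edn. Amer. Math. Soc., Providence (2000).

[8] P. Brenner, The Cauchy problem for symmetric hyperbolic systems in $L_p$. *Math. Scand.* **19** (1966) 27–37.

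[9] M. Christ, Bounds for multilinear sublevel sets via Szemerédi's theorem. arXiv:1107.2350.

[10] M. Christ, X. Li, T. Tao and C. Thiele, On multilinear oscillatory integrals, nonsingular and singular. *Duke Math. J.* **130** (2005) 321–351.

[11] D. Gilbarg and N.S. Trudinger, *Elliptic Partial Differential Equations of Second Order*. Springer, Berlin (1977).

[12] A.S. Kechris, *Classical Descriptive Set Theory*. Springer, New York (1995).

[13] C.C. Moore, Group extensions and cohomology for locally compact groups. III. *Trans. Amer. Math. Soc.* **221** (1976) 1–33.

[14] M. Nikolova, Local strong homogeneity of a regularized estimator. *SIAM J. Appl. Math.* **61** (2000) 633–658.

[15] B. Raiță, Critical $L^p$-differentiability of $BV^{\mathbb A}$-maps and canceling operators. *Trans. Amer. Math. Soc.* **372** (2019) 7297–7326.

[16] W. Ring, Structural properties of solutions to total variation regularization problems. *ESAIM: M2AN* **34** (2000) 799–810.

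[17] L. Rudin, S. Osher and E. Fatemi, Nonlinear total variation based noise removal algorithms. *Physica D* **60** (1992) 259–268.
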